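# A Short Proof of the Nonsingularity Theorem for the SOCCVI Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider a Karush-Kuhn-Tucker (KKT) point of a second-order cone constrained variational inequality (SOCCVI) at which strict complementarity, the second-order sufficient condition and constraint nondegeneracy hold. A theorem of Liu, Sun and Wang states that the KKT system built from the metric projector has a nonsingular Jacobian at such a point. We give a short proof that never computes the derivative of the projector. Differentiating one scalar proportionality between complementary vectors gives an identity which, used twice, proves the theorem.

## Keywords

Second-Order Cone, Variational Inequality, Metric Projector, Strict Complementarity, Nonsingularity

## 1. Introduction

Newton-type methods for variational inequalities are usually applied to an equation form of the KKT conditions, and their fast local convergence rests on a nonsingularity property of that equation, see [1]. For second-order cone constraints, the Fischer-Burmeister form was studied in [2] and the metric projector form in [3] [4]. The subject of this paper is Theorem 3.1 of Liu, Sun and Wang [4].

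The SOCCVI problem asks for a point $a\in Q$ with

$$\langle f(a),b-a\rangle\ge 0\quad\forall b\in Q,\qquad Q=\{a\in\mathbb R^n\mid g(a)=0,\ h(a)\in\mathcal K\}. \tag{1}$$

The maps $f:\mathbb R^n\to\mathbb R^n$, $g:\mathbb R^n\to\mathbb R^m$ and $h:\mathbb R^n\to\mathbb R^l$ are continuously differentiable, and

$$\mathcal K=\mathcal K^{l_1}\times\dots\times\mathcal K^{l_p},\qquad \mathcal K^{k}=\{(x_0,\bar x)\in\mathbb R\times\mathbb R^{k-1}\mid x_0\ge\|\bar x\|\},$$

with $\mathcal K^1=\mathbb R_+$. Write $J$ for the Jacobian, $\Pi$ for the metric projector onto $\mathcal K$, and $L_f(a,\mu,\lambda)=f(a)+Jg(a)^T\mu-Jh(a)^T\lambda$. The KKT points of (1) are the zeros of

$$H(a,\mu,\lambda)=\begin{pmatrix}L_f(a,\mu,\lambda)\\ g(a)\\ h(a)-\Pi(h(a)-\lambda)\end{pmatrix}. \tag{2}$$

The theorem says that $JH$ is nonsingular at a KKT point satisfying strict complementarity, the second-order sufficient condition and constraint nondegeneracy. The main difficulty is to extract the curvature term of the second-order condition from the linearization of the last row of (2).

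Earlier work does this in two ways. The first uses the explicit matrix $J\Pi$, separately for each position of a block in its cone. This is the method of [4]. Explicit derivatives of $\Pi$ also underlie the results for cone programs in [5] [6], which do not require strict complementarity, and the computation in ([7], Lemma 3.2). The second way uses a local reduction of the cone or general second-order variational analysis, see [8]-[11]. Closest in spirit to the present paper is the work of Yang, Magoon, Watts and Kovalsky [12]. They read the curvature term as the variation of the normal vector, and compute it from the Hessian of the reduction map $\|\bar x\|-x_0$ on the nonzero boundary blocks.

We differentiate instead the classical relation between complementary vectors ([13], Lemma 15). The resulting formula, Lemma 2.2, is known in other forms [7] [9] [12]. The final step, which treats first the primal direction and then the multipliers, is also standard, see for example [14]. Our contribution is the short derivation. It needs no formula for $J\Pi$, no spectral decomposition, no reduction map and no second-order tangent set, and it handles interior and nonzero boundary blocks together. Strict complementarity is used only to show that $JH$ exists.

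## 2. Preliminaries

The cone $\mathcal K$ is closed, convex and self-dual, and it contains no line. For $s\in\mathcal K$, let $T_{\mathcal K}(s)$ be the tangent cone, that is, the closure of $\mathbb R_+(\mathcal K-s)$. Let $N_{\mathcal K}(s)$ be its polar, the normal cone, and put

$$E(s)=\operatorname{lin}T_{\mathcal K}(s)=T_{\mathcal K}(s)\cap-T_{\mathcal K}(s).$$

A pair $(s,\lambda)$ is *complementary* if $s,\lambda\in\mathcal K$ and $\langle s,\lambda\rangle=0$. Equivalently, $s\in\mathcal K$ and $-\lambda\in N_{\mathcal K}(s)$. Such a $\lambda$ is nonnegative on $T_{\mathcal K}(s)$, so

$$\lambda\perp E(s). \tag{3}$$

By Moreau's theorem [15], every $y\in\mathbb R^l$ can be written in exactly one way as $y=s-\lambda$ with $(s,\lambda)$ complementary, and then $s=\Pi(y)$. All these notions, as well as the relative interior $\operatorname{ri}N_{\mathcal K}(s)$, split over the factors of $\mathcal K$. A superscript $i$ denotes the $i$-th block of a vector.

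For a single cone, let $R(x_0,\bar x)=(x_0,-\bar x)$. Every complementary pair satisfies

$$s_0\lambda=\lambda_0Rs. \tag{4}$$

Indeed, the first coordinates agree, and $\|s_0\bar\lambda+\lambda_0\bar s\|^2\le 2s_0\lambda_0(s_0\lambda_0+\langle\bar s,\bar\lambda\rangle)=0$.

**Lemma 2.1.** *If $s\in\mathcal K$ and $-\lambda\in\operatorname{ri}N_{\mathcal K}(s)$, then $\Pi$ is continuously differentiable near $y=s-\lambda$.*

**Proof.** We may assume $p=1$. By ([16], Proposition 3.3), $\Pi(x)$ equals $x$ on $\mathcal K$, equals $0$ on $-\mathcal K$, and equals $\frac12(x_0+\|\bar x\|)(1,\bar x/\|\bar x\|)$ elsewhere. So $\Pi$ is smooth off the boundaries of $\mathcal K$ and $-\mathcal K$.

If $y\in\operatorname{bd}\mathcal K$, then $s=y$ and $\lambda=0$. But $N_{\mathcal K}(s)$ is then a nonzero cone containing no line, so $0$ is not in its relative interior. If $y\in-\operatorname{bd}\mathcal K$, then $s=0$ and $-\lambda=y$ lies on the boundary of $N_{\mathcal K}(0)=-\mathcal K$. Both cases contradict the hypothesis. $\square$

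**Lemma 2.2.** *Let $(s,\lambda)$ be complementary, let $\Pi$ be differentiable at $s-\lambda$, and let $u,v\in\mathbb R^l$ satisfy $u=J\Pi(s-\lambda)(u-v)$. Then $u\in E(s)$ and*

$$\langle w,v\rangle=\sum_{i:\,s^i\ne0}\frac{\lambda^i_0}{s^i_0}\,\langle w^i,Ru^i\rangle\qquad\forall w\in E(s). \tag{5}$$

**Proof.** Again we may assume $p=1$. For $\tau\in\mathbb R$, put

$$y(\tau)=s-\lambda+\tau(u-v),\qquad s(\tau)=\Pi(y(\tau)),\qquad\lambda(\tau)=s(\tau)-y(\tau).$$

This is a curve of complementary pairs, which at $\tau=0$ passes through $(s,\lambda)$ with velocity $(u,v)$. Since $s(\tau)\in\mathcal K$ for both signs of $\tau$, we have $u\in E(s)$.

If $s=0$, then $E(s)=\{0\}$ and (5) is trivial. Otherwise $s_0>0$, and for small $|\tau|$ relation (4) reads

$$\lambda(\tau)=\sigma(\tau)Rs(\tau),\qquad \sigma(\tau)=\lambda_0(\tau)/s_0(\tau)\ge0.$$

Differentiating at $\tau=0$ gives

$$v=\sigma(0)Ru+\sigma'(0)Rs.$$

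The last term is a multiple of $\lambda$: if $\sigma(0)>0$ then $Rs=\lambda/\sigma(0)$, and if $\sigma(0)=0$ then $\sigma$ has a minimum at $0$, so $\sigma'(0)=0$. Taking the inner product with $w$ and using (3) gives (5). $\square$

## 3. The Second-Order Condition and the Nonsingularity Theorem

Let $\Lambda(a^*)=\{(\mu,\lambda)\mid H(a^*,\mu,\lambda)=0\}$ be the set of multipliers at $a^*$. By Moreau's theorem, $(h(a^*),\lambda)$ is complementary for every $(\mu,\lambda)\in\Lambda(a^*)$. We assume that $L_f$ is differentiable at these KKT points, as the second-order condition below presupposes. This holds, for instance, when $g$ and $h$ are twice differentiable.

As in [8], the critical cone and the curvature matrix are

$$\mathcal C(a^*)=\{t\mid Jg(a^*)t=0,\ Jh(a^*)t\in T_{\mathcal K}(h(a^*)),\ \langle f(a^*),t\rangle=0\},$$

$$\mathcal H(a^*,\lambda)=-\sum_{i:\,h^i(a^*)\neq0}\frac{\lambda_0^i}{h_0^i(a^*)}\,Jh^i(a^*)^TR\,Jh^i(a^*).$$

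Blocks with $h^i(a^*)$ in the interior of the cone contribute nothing to this sum, since $\lambda^i=0$ there.

**Definition 3.1.** The *second-order sufficient condition* holds at $a^*$ if

$$\sup_{(\mu,\lambda)\in\Lambda(a^*)}\big\{\langle J_aL_f(a^*,\mu,\lambda)t,t\rangle+t^T\mathcal H(a^*,\lambda)t\big\}>0\qquad\forall t\in\mathcal C(a^*)\setminus\{0\}. \tag{6}$$

**Theorem 3.1** ([4], Theorem 3.1)**.** *Let $z^*=(a^*,\mu^*,\lambda^*)$ be a KKT point of (1), and suppose that*

(i) *$\Lambda(a^*)\neq\emptyset$ (which is automatic);*

(ii) *condition (6) holds;*

(iii) *strict complementarity holds, that is, $-\lambda^*\in\operatorname{ri}N_{\mathcal K}(h(a^*))$;*

(iv) *the constraints are nondegenerate, that is,*

$$\begin{pmatrix}Jg(a^*)\\ Jh(a^*)\end{pmatrix}\mathbb R^n+\operatorname{lin}T_{\{0_m\}\times\mathcal K}(g(a^*),h(a^*))=\mathbb R^m\times\mathbb R^l. \tag{7}$$

*Then $H$ is differentiable at $z^*$ and $JH(z^*)$ is nonsingular.*

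**Proof.** Write $s=h(a^*)$, $E=E(s)$, $A=J_aL_f(z^*)$, $G=Jg(a^*)$ and $B=Jh(a^*)$. By Lemma 2.1, $H$ is differentiable at $z^*$. The second summand in (7) is $\{0\}\times E$, so

$$G^T\eta=B^Tv\ \text{ and }\ v\perp E\quad\Longrightarrow\quad(\eta,v)=0, \tag{8}$$

because such a vector $(\eta,-v)$ is orthogonal to both summands. By (3), the difference of two multipliers satisfies the premises of (8). Hence $(\mu^*,\lambda^*)$ is the only multiplier, and the supremum in (6) is the value at this pair.

Now let $(t,\eta,v)$ be in the kernel of $JH(z^*)$, and put $u=Bt$. Then

$$At+G^T\eta-B^Tv=0,\qquad Gt=0,\qquad u=J\Pi(s-\lambda^*)(u-v). \tag{9}$$

Lemma 2.2 gives $u\in E$. From $L_f(z^*)=0$ and (3) we get $\langle f(a^*),t\rangle=\langle\lambda^*,u\rangle=0$, so $t\in\mathcal C(a^*)$. Take the inner product of the first equation in (9) with $t$, and apply (5) with $w=u$:

$$0=\langle At,t\rangle-\langle u,v\rangle=\langle At,t\rangle+t^T\mathcal H(a^*,\lambda^*)t.$$

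By (6), $t=0$. Then $u=0$, so (5) says that $v\perp E$, while (9) says that $G^T\eta=B^Tv$. By (8), $(\eta,v)=0$. Thus the square matrix $JH(z^*)$ has trivial kernel. $\square$

**Remark 3.1.** In [4], condition (iii) is printed as $\lambda^*\in\operatorname{int}N_{\mathcal K}(h(a^*))$. With the signs in (2), the normal vector is $-\lambda^*$. The proof in [4] also admits blocks whose normal cone has empty interior, and the condition it imposes block by block is our (iii). Since the interior is contained in the relative interior, the narrower reading is covered too. The critical cone is denoted there by $\mathcal Q(a^*)$, and $\mathcal H$ is the matrix at the end of its formula (30).

**Remark 3.2.** If $g$ and $h$ are twice continuously differentiable, Lemma 2.1 shows that $H$ is continuously differentiable near $z^*$. Under (i)-(iv), Clarke's generalized Jacobian of $H$ at $z^*$ therefore consists of the single nonsingular matrix $JH(z^*)$.

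## 4. An Illustrative Example

**Example 4.1.** Take $\mathcal K=\mathcal K^3$, $h(a)=a$ and no equality constraints. For $\kappa\in\mathbb R$, let

$$a^*=(1,1,0)^T,\quad\lambda^*=(1,-1,0)^T,\quad A=\operatorname{diag}(1,1,\kappa),\quad f(a)=\lambda^*+A(a-a^*).$$

Then $a^*$ solves (1), and (i), (iii) and (iv) hold. The critical directions are $t=(\alpha,\alpha,\beta)^T$, and $\mathcal H(a^*,\lambda^*)=-R$. The form in (6) equals $2\alpha^2+(\kappa+1)\beta^2$, so Theorem 3.1 applies exactly when $\kappa>-1$.

As an independent check, direct differentiation gives

$$M=J\Pi(a^*-\lambda^*)=\frac12\begin{pmatrix}1&1&0\\1&1&0\\0&0&1\end{pmatrix},\qquad \det JH=\det(I-M+MA)=\frac{\kappa+1}{2}.$$

The case $\kappa=-1$ shows that the strict inequality in (6) cannot be relaxed. For $\kappa<-1$, the Jacobian is nonsingular although (6) fails. So the converse of Theorem 3.1, which is mentioned in the conclusion of [4] but is not part of the theorem, does not hold at general solutions of (1).

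## 5. Conclusion

Under strict complementarity, the second-order sufficient condition and constraint nondegeneracy, the nonsingularity of the projector-based KKT Jacobian follows from the single identity (5). With $w=u$, it produces the curvature term and forces the primal direction to vanish. With $u=0$, it gives the orthogonality that forces the multiplier direction to vanish.
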